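# Learning from the Noise: Matching Bounds for PAC-Private Gradient Methods on Gaussian Least Squares

Claude

*Autonomous unpublished manuscript*

***Abstract*—PAC Privacy protects a secret subsample of a data pool by adding noise in proportion to the variance of the output. Sridhar, Zhu and Devadas treat this noise as a cost and tune gradient descent against it. We show that the noise also carries information, because its magnitude depends on the distance to the minimizer, and we determine how much.**

We study least squares with $n$ standard Gaussian examples in dimension $d$ and Gaussian label noise of variance $\sigma^2$. An algorithm sees $T$ PAC-private gradients, computed on fresh subsamples, with total mutual information budget $B\le1$. Let

$$N=\frac{2nB}{d}+\frac{d+3}{2(d+1)}\,T .$$

We assume a large pool, a weak Gaussian prior and a horizon long enough to forget the initialization, and we condition on an event of probability tending to one. The least mean-squared error of any algorithm then lies asymptotically between $\sigma^2(d/n+d/N)$ and $\sigma^2((d+3)/n+d/N)$. Gradient descent with predetermined step sizes obtains at most the first term of $N$. The optimal algorithm can replace privacy budget by iterations, and it learns even at $B=0$.

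## 1. Introduction

A private learning algorithm should get as much accuracy as possible from its privacy budget. Under PAC Privacy [2], [3], the budget bounds the mutual information (MI) between the output and a secret random half of a data pool. It is enforced by measuring the variance of the output over such halves and adding proportional Gaussian noise.

Sridhar, Zhu and Devadas [1] turn this rule into a design principle. A budget $B$ multiplies the variance of a scalar estimator by $1+1/(2B)$, so they choose hyperparameters for the reweighted bias-variance tradeoff. For gradient descent, they divide the budget among $T$ noisy gradients and optimize the step size. This leaves open how well the best use of those $T$ releases performs.

Their analysis of quadratics takes the gradient variance to be constant. For least squares it grows quadratically with the distance from the minimizer. The *mean* of a release measures the gradient, and that measurement costs budget. The *magnitude* of its noise measures the distance to the minimizer, and that measurement is free.

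Learning at zero MI has been demonstrated experimentally with a different, sign-quantized mechanism [5]. We work with the unmodified gradient release of [1] and find the exchange rate between iterations and budget. One iteration is worth $\kappa_d=(d+3)/(2(d+1))$ fresh examples, and one nat is worth $2n/d$. For scale, the experiments of [1] include $T=50$, $B=2^{-10}$ and $n\approx12{,}000$. At those values the first term of $N$ is about $23/d$ and the second exceeds $25$. This is only an illustration, since our sharp bounds are asymptotic and concern least squares.

**Contributions.** All results assume exactly calibrated noise and the fresh-subset composition used in the body of [1]. The first three concern least squares with Gaussian data.

1) We prove a lower bound for every adaptive choice of query points, budgets and output. We give an algorithm that asymptotically matches it, including the leading constant, up to an additive $3\sigma^2/n$ (Theorem 1).
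2) We prove that predetermined step sizes, momentum, averaging and budget allocation cannot recover the term $\kappa_dT$. The possible improvement over the gradient method of [1] is therefore unbounded.
3) For $d\ge3$, we prove that gradient releases reduce the initial error by a factor of at most $e^{O(N/d)}$, however small the label noise is. The exponent is tight up to constants when $nB\le d^2T$ and $T$ exceeds a constant.
4) For logistic regression with Gaussian features, $n\ge d\ge2$ and a parameter of norm at least one, we recover the parameter's direction at zero budget with error $O(\sqrt{d/T}+\sqrt{d/n})$.

**Paper Organization.** Section 2 defines the releases, and Section 3 states the main result. Section 4 proves the lower bounds. Section 5 gives the algorithm, and Section 6 treats logistic regression. Section 7 discusses earlier work, and Section 8 concludes. The remaining proofs are in the appendices.

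## 2. Preliminaries on PAC Privacy

A curator holds a pool of $n$ examples. The secret is a uniformly random nonempty subset $S$. The MI between $S$ and the output bounds the advantage of any attack on $S$ [2]. Adding $\mathcal N(0,\mathrm{Var}_S[\mathcal M(S)]/(2b))$ to a scalar $\mathcal M(S)$ keeps this MI at most $b$ [3].

Let $f_S$ be the average loss over $S$, and let $f$ be the average over the pool. Let $Q_j$ be the empirical variance, across the pool, of coordinate $j$ of the per-example gradients at $w$. Conditioning on $|S|$ gives

$$\mathbb E_S[\partial_jf_S(w)]=\partial_jf(w),\qquad \mathrm{Var}_S[\partial_jf_S(w)]=\gamma Q_j,\qquad \gamma=\mathbb E\frac{n-|S|}{(n-1)|S|}.$$

Here $n\gamma\to1$ as $n\to\infty$.

**Definition 1** (Gradient Release [1, Eq. (6)])**.** *A query is a point $w$ with budgets $b_1,\dots,b_d$. The curator draws independent subsets $S_j$ and standard Gaussians $\xi_j$, and returns*

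$$\hat g_j=\partial_jf_{S_j}(w)+\sqrt{\gamma Q_j/(2b_j)}\;\xi_j .$$

*Multiplying by a known constant gives the equivalent release*

$$Y_j=\sqrt{2b_j/\gamma}\;\partial_jf_{S_j}(w)+\sqrt{Q_j}\;\xi_j,\tag{1}$$

*which is also defined at $b_j=0$.*

**Definition 2** (Designs)**.** *A $(T,B)$-design makes $T$ adaptive, possibly randomized queries whose budgets sum to at most $B$, and outputs $\hat w$. It has no other access to the pool. It is* linear *if its budgets are positive and predetermined, and its query points and output are predetermined affine functions of earlier releases.*

Linear designs include the method of [1] with any predetermined step sizes. They also allow $\ell_2$ regularization, momentum, preconditioning and averaging.

**Composition.** By the chain rule, the transcript of a $(T,B)$-design has MI at most $B$ with the sampled subsets. At $B=0$ no subset is used. Our zero-budget results therefore also hold under the persistent-secret composition of [4].

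**Remark.** *Zero budgets are only a convenience. The law of (1) is continuous in total variation at $b_j=0$ when $Q_j>0$. After clipping outputs to a large ball, our errors can be approached with strictly positive budgets.*

**Remark.** *PAC Privacy lets the adversary know the pool. A curator free to publish anything could thus publish the pool's minimizer at zero MI. A lower bound must fix an interface to the data, and we use that of [1]. Our algorithm respects its guarantee, which concerns the subsets and does not cover the pool.*

## 3. Designing with the Noise

### 3.1. Problem Setup

The loss of an example is $\frac12(\langle x_i,w\rangle-y_i)^2$. Let $H=X^\top X/n$, let $w^*$ minimize $f$, and let $r=y-Xw^*$, so that $X^\top r=0$. At $w=w^*+e$, example $i$ has gradient $x_i(\langle x_i,e\rangle-r_i)$. Hence $\nabla f(w)=He$ and

$$Q_j(e)=\langle e,A_je\rangle-2\langle m_j,e\rangle+Q_j(0),\qquad m_j=\frac1n\sum_i x_{ij}^2r_ix_i,$$

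where $A_j$ is the empirical covariance of the vectors $x_{ij}x_i$. These quantities depend only on $(X,r)$.

Let $D_j$ be the identity matrix with its $j$-th diagonal entry doubled, so that $\sum_jD_j^2=(d+3)I$. For Gaussian data with noise level $\sigma>0$, the population version of $Q_j$ is

$$q_j(e)=\sigma^2+\langle e,D_je\rangle=\sigma^2+\|e\|^2+e_j^2 .$$

Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences. We write $\varepsilon=1/k$, where the integer $k$ is at least a sufficiently large absolute constant $k_0$. We set

$$\kappa_d=\frac{d+3}{2(d+1)}\in\Big(\frac12,1\Big],\qquad N=\frac{2nB}d+\kappa_dT .$$

**Definition 3** (Regular Pools)**.** *The pair $(X,r)$ is $\varepsilon$-regular if $\|H-I\|\le\varepsilon$, $|n\gamma-1|\le\varepsilon$, $d\le\varepsilon n$, and $|Q_j(e)-q_j(e)|\le\varepsilon q_j(e)$ for all $j$ and $e$.*

**Lemma 1.** *Let $y_i=\langle x_i,\theta\rangle+\sigma\zeta_i$, with independent standard Gaussian $x_i\in\mathbb R^d$ and $\zeta_i\in\mathbb R$. If $\varepsilon$ is fixed and $n/(d\log^2n)\to\infty$, then $(X,r)$ is $\varepsilon$-regular with probability tending to one.*

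**Lemma 2.** *For an $\varepsilon$-regular pair,*

$$\|A_j-D_j\|\le2\varepsilon,\qquad\|m_j\|\le\sqrt2\,\varepsilon\sigma,\qquad\|\nabla Q_j(e)\|^2\le4\|D_je\|^2+24\varepsilon q_j(e).$$

The proofs are in Appendices A and B.

### 3.2. Optimal Privatized Utility

**Theorem 1.** *Draw $\theta\sim\mathcal N(0,(R^2/d)I)$ and then a pool as in Lemma 1. Let $0\le B\le1$. Consider any sequence of parameters along which*

$$\frac{n}{d\log^2n}\to\infty,\qquad\frac{R^2\min\{n,N\}}{\sigma^2d}\to\infty,\qquad\frac{\min\{T,N/d\}}{\log\big(R^2N/(\sigma^2d)\big)}\to\infty .$$

*Fix $\varepsilon$, and let $G$ be the event that $(X,r)$ is $\varepsilon$-regular, so that $\Pr[G]\to1$. Write $\mathsf{MSE}=\mathbb E[\|\hat w-\theta\|^2\mid G]$. The following hold far enough along the sequence.*

*(i) Every $(T,B)$-design satisfies*

$$\mathsf{MSE}\ge(1-C\varepsilon)\,\sigma^2\Big(\frac dn+\frac dN\Big).$$

*(ii) The design of Section 5, which knows neither $\sigma$ nor $R$, satisfies*

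$$\mathsf{MSE}\le(1+C\varepsilon)\,\sigma^2\Big(\frac{d+3}n+\frac dN\Big).$$

*This also holds for every fixed $\theta$ with $\|\theta\|\le R$.*

*(iii) Every linear $(T,B)$-design satisfies*

$$\mathsf{MSE}\ge(1-C\varepsilon)\Big(\frac1{R^2}+\frac{2nB}{\sigma^2d^2}\Big)^{-1}.$$

Appendix D derives this from the finite-sample results of Sections 4 and 5.

Since $\varepsilon$ is arbitrary, (i) and (ii) determine the leading constant whenever $d\to\infty$ or $N=o(n)$. If $R^2\ge\sigma^2d^2/(nB)$ and $N\le n$, our design beats every linear design by a factor $\Omega(1+Td/(nB))$.

As $B\to0$, linear designs do essentially no better than outputting zero. In contrast, at $B=0$ and $T/n\to\infty$, bound (ii) approaches $\sigma^2(d+3)/n$. For $d\ge4$ this is below $2\sigma^2d/n$, the asymptotic error of non-private least squares on half of the pool.

## 4. Lower Bounds

In this section, we fix an $\varepsilon$-regular pair $(X,r)$ and allow the design to know it. The labels are $y=Xw^*+r$, where $w^*\sim\mathcal N(0,\Sigma)$ and $\Sigma\succeq(R^2/d)I$.

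### 4.1. Linear Designs

**Theorem 2.** *In this setting, every linear $(T,B)$-design satisfies*

$$\mathbb E\|\hat w-w^*\|^2\ge\Big(\frac1{R^2}+(1+C\varepsilon)\frac{2nB}{\sigma^2d^2}\Big)^{-1}.$$

*Proof.* Write the release at $w_t$ as $\hat g_t=H(w_t-w^*)+\nu_t$. Put $Z_t=Hw_t-\hat g_t=Hw^*-\nu_t$. By induction, all second moments are finite and $\hat w$ is affine in $Z_1,\dots,Z_T$.

Given $w^*$ and the past, the coordinates $\nu_{tj}$ are independent and centered, with variance at least $\gamma(1-\varepsilon)\sigma^2/(2b_{tj})$. So all the $\nu_{tj}$ are uncorrelated with each other and with $w^*$. The error of an affine estimator depends only on first and second moments. We may therefore replace the $\nu_{tj}$ by Gaussians of the same variances, independent of each other and of $w^*$.

In that model, the posterior precision matrix $P$ satisfies

$$\operatorname{tr}P\le\frac{d^2}{R^2}+\sum_{t,j}\frac{2b_{tj}\|H\|^2}{\gamma(1-\varepsilon)\sigma^2}\le\frac{d^2}{R^2}+(1+C\varepsilon)\frac{2nB}{\sigma^2}.$$

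Every estimator has error at least $\operatorname{tr}P^{-1}\ge d^2/\operatorname{tr}P$. □

### 4.2. The Information in One Release

We now reveal the subsets $S_j$ with each release, which can only help the design. For a query at $w^*+e$, let $\iota$ be the trace of the Fisher information about $w^*$ in the release and its subsets.

**Lemma 3.** *If the budgets of the query sum to $b$, then*

$$\iota\le(1+C\varepsilon)\frac{2nb+\kappa_dd}{\sigma^2}\qquad\text{and}\qquad\iota\le C\,\frac{nb+d}{\|e\|^2}.$$

*Proof.* A Gaussian with mean $\mu$ and variance $v$ has Fisher information of trace $\|\nabla\mu\|^2/v+\|\nabla v\|^2/(2v^2)$. Given $S_j$, the release $Y_j$ is Gaussian. The gradient of $\partial_jf_{S_j}(w)$ with respect to $w^*$ is minus the average of $x_{ij}x_i$ over $S_j$. Its expected squared norm is at most $\|H\|^2+\gamma\operatorname{tr}A_j\le1+C\varepsilon$. Summing over coordinates and using Lemma 2,

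$$\iota\le(1+C\varepsilon)\sum_j\Big[\frac{2nb_j+12\varepsilon}{q_j(e)}+\frac{2\|D_je\|^2}{q_j(e)^2}\Big].\tag{2}$$

The second claim follows from $\|D_je\|^2\le2q_j(e)$ and $q_j(e)\ge\|e\|^2$.

For the first claim, put $s=\|e\|^2$ and $\varphi(t)=(s+3t)/(\sigma^2+s+t)^2$. The last term in (2) is $2\varphi(e_j^2)$. On $[0,s]$ we have

$$\varphi''(t)=\frac{6(t-s-2\sigma^2)}{(\sigma^2+s+t)^4}\le0 .$$

Jensen's inequality, followed by the AM-GM inequality in the denominator, gives

$$\sum_j2\varphi(e_j^2)\le2d\,\varphi(s/d)=\frac{2s(d+3)}{\big(\sigma^2+s(d+1)/d\big)^2}\le\frac{\kappa_dd}{\sigma^2}.\tag{3}$$

We bound the other terms of (2) using $q_j\ge\sigma^2$ and $\kappa_d\ge1/2$. □

The equality cases indicate where to query. Budget is best spent at the minimizer. The noise is most informative when every coordinate of $e$ is $\pm\sigma/\sqrt{d+1}$.

### 4.3. Arbitrary Designs

The first bound of Lemma 3 is useless as $\sigma\to0$. The second is large only for queries near $w^*$, and a design can place such queries only if it already has information about $w^*$. Hardy's inequality turns this observation into a recursion.

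**Theorem 3.** *In the setting of this section, every $(T,B)$-design satisfies*

$$\mathbb E\|\hat w-w^*\|^2\ge\Big(\frac1{R^2}+(1+C\varepsilon)\frac N{\sigma^2d}\Big)^{-1}.\tag{4}$$

*If $d\ge3$, then for every $\sigma>0$ it also satisfies*

$$\mathbb E\|\hat w-w^*\|^2\ge R^2\Big(1+\frac{CN}{dT}\Big)^{-T}\ge R^2e^{-CN/d}.\tag{5}$$

*Proof.* Let $\mathcal F_t$ contain the design's random seed and the first $t$ releases and subsets. Let $p_t$ be the posterior density of $w^*$, and put $J_t=\int\|\nabla p_t\|^2/p_t$. Then $J_0=\operatorname{tr}\Sigma^{-1}\le d^2/R^2$.

Since $Q_j\ge(1-\varepsilon)\sigma^2$, each $p_t$ is a Gaussian density times smooth, positive, bounded factors whose log-gradients grow at most polynomially. This justifies the integrations by parts below.

By Bayes' rule, $\nabla\log p_t$ is $\nabla\log p_{t-1}$ plus the score of release $t$. That score is centered given $w^*$ and $\mathcal F_{t-1}$. Therefore

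$$\mathbb E[J_t\mid\mathcal F_{t-1}]=J_{t-1}+\mathbb E[\iota_t\mid\mathcal F_{t-1}].\tag{6}$$

Integration by parts gives $d=\mathbb E\langle\hat w-w^*,\nabla\log p_T(w^*)\rangle$. By Cauchy–Schwarz, as in the van Trees inequality [13],

$$\mathbb E\|\hat w-w^*\|^2\ge d^2/\mathbb EJ_T .\tag{7}$$

Summing (6) with the first bound of Lemma 3 gives $\mathbb EJ_T\le d^2/R^2+(1+C\varepsilon)dN/\sigma^2$. This proves (4).

Now let $d\ge3$. The query point $w_t$ and its total budget $b_t$ are $\mathcal F_{t-1}$-measurable. The quantity $M=\int\|v-w_t\|^{-2}p_{t-1}(v)\,dv$ is finite because $p_{t-1}$ is bounded. The field $(v-w_t)/\|v-w_t\|^2$ has divergence $(d-2)/\|v-w_t\|^2$, so

$$(d-2)M=-\int\frac{\langle v-w_t,\nabla p_{t-1}(v)\rangle}{\|v-w_t\|^2}\,dv\le\sqrt{MJ_{t-1}} .$$

This is Hardy's inequality, $M\le J_{t-1}/(d-2)^2$. With (6) and the second bound of Lemma 3, it yields

$$\mathbb E[J_t\mid\mathcal F_{t-1}]\le\pi_tJ_{t-1},\qquad\pi_t=1+C\,\frac{nb_t+d}{d^2}.$$

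Hence $J_t/(\pi_1\cdots\pi_t)$ is a supermartingale. On every path, AM-GM and $nB+dT\le2dN$ give $\pi_1\cdots\pi_T\le(1+CN/(dT))^T$. Thus $\mathbb EJ_T\le(1+CN/(dT))^TJ_0$, and (7) proves (5). □

## 5. Gradient Descent on the Noise Level

### 5.1. The Algorithm

The algorithm combines a paid estimate of the gradient with a free estimate made from squared releases. Set

$$L=\Big\lfloor\frac T{2k^2+k+1}\Big\rfloor,\qquad N_0=2\kappa_dk^2,\qquad N_1=\frac{2nB}{Ld},\qquad\alpha=\frac{N_1}{N_0+N_1},$$

$$\tau_0=\max\Big\{2,\frac{kd}{N_0+N_1}\Big\},\qquad\tau_\ell=\tau_0+\max\{0,\ell-\lceil\varepsilon L\rceil\},\qquad\eta_\ell=\frac1{(1-4\varepsilon)\tau_\ell}.$$

Start at $w=0$. In each round $\ell=1,\dots,L$, do the following.

1) **Signal.** Query $w$ with budget $B/(Ld)$ per coordinate, and call the noisy gradient $g^1$. Skip this step if $B=0$.
2) **Scale.** Query $w$ at zero budget $k$ times. Let $\hat q$ be the average of the $kd$ squared entries $Y_j^2$, and put $h=\sqrt{\hat q/(d+1)}$.
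3) **Probes.** Draw $u$ uniformly from $\{\pm1\}^d$. Query $w\pm hu$ at zero budget to obtain $Y^\pm$, and form
$$p=\frac1{4h(d+3)}\sum_j\big((Y_j^+)^2-(Y_j^-)^2\big)D_ju .$$
Let $g^0$ be the average of $k^2$ such probes.
4) **Update.** Put $g=\alpha g^1+(1-\alpha)g^0$ and $w\leftarrow w-\eta_\ell g$.

The output is the final $w$. This is a $(T,B)$-design.

### 5.2. Guarantees

Write $\bar m=\sum_jD_jm_j/(d+3)$. On a regular pool, Lemma 2 gives $\|\bar m\|\le C\varepsilon\sigma$.

**Lemma 4.** *Suppose $(X,r)$ is $\varepsilon$-regular, $B\le1$ and $L\ge k$. There is a matrix $A$, determined by $X$ and $\alpha$, with $\|A-I\|\le4\varepsilon$, such that a round started at $w^*+e$ satisfies*

$$\mathbb Eg=Ae-(1-\alpha)\bar m,\qquad\mathbb E\|g-\mathbb Eg\|^2\le(1+C\varepsilon)\frac{d\,(\sigma^2+C\|e\|^2)}{N_0+N_1}.$$

The proof is in Appendix C. The mean update vanishes at $w^\circ=w^*+e^\circ$, where $e^\circ=(1-\alpha)A^{-1}\bar m$. Note that $\|e^\circ\|\le(1+C\varepsilon)\|\bar m\|$.

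**Theorem 4.** *Suppose $(X,r)$ is $\varepsilon$-regular, $B\le1$ and $T\ge3k^3$. For every $w^*$ and every $\theta\in\mathbb R^d$,*

$$\mathbb E\|\hat w-\theta\|^2\le(1+\varepsilon)\|w^\circ-\theta\|^2+(1+C\varepsilon)\frac{\sigma^2d}N+2k\,e^{-c\varepsilon^3\min\{T,N/d\}}\|w^\circ\|^2 .$$

*Proof.* The assumption on $T$ gives $L\ge k$. Let $z_\ell$ be the iterate after round $\ell$ minus $w^\circ$, and put $a_\ell=\mathbb E\|z_\ell\|^2$.

In round $\ell$, the conditional mean of $g$ is $Az_{\ell-1}$, and $\|e\|^2\le2\|z_{\ell-1}\|^2+C\varepsilon^2\sigma^2$. Since $\eta_\ell\le1$, we have $\|I-\eta_\ell A\|\le1-1/\tau_\ell$. Lemma 4 and $d/(N_0+N_1)\le\varepsilon\tau_0$ therefore give

$$a_\ell\le\rho_\ell a_{\ell-1}+\frac V{\tau_\ell^2},\qquad\rho_\ell=\frac{(\tau_\ell-1)^2+\varepsilon'\tau_0}{\tau_\ell^2},$$

where $V=(1+C\varepsilon)\sigma^2d/(N_0+N_1)$ and $\varepsilon'=C\varepsilon\le1/2$.

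Put $W=V/(1-\varepsilon')$. We show by induction that $a_\ell\le\rho_1\cdots\rho_\ell\,a_0+W/\tau_\ell$.

For $\ell\le\lceil\varepsilon L\rceil$, we have $\tau_\ell=\tau_0\ge2$ and $\rho_\ell\le1-1/\tau_0$. Hence $\rho_\ell W/\tau_0+V/\tau_0^2\le W/\tau_0$.

For later $\ell$, we have $\tau_0\le\tau_{\ell-1}=\tau_\ell-1$. Hence $\rho_\ell\le1$ and

$$\frac{\rho_\ell W}{\tau_\ell-1}+\frac V{\tau_\ell^2}\le\frac{(\tau_\ell-1+\varepsilon')W+V}{\tau_\ell^2}=\frac W{\tau_\ell}.$$

This completes the induction. Since $\tau_L\ge(1-\varepsilon)L$ and $z_0=-w^\circ$,

$$a_L\le e^{-\varepsilon L/\tau_0}\|w^\circ\|^2+\frac W{(1-\varepsilon)L}.$$

The recursion $\mathbb Ez_\ell=(I-\eta_\ell A)\mathbb Ez_{\ell-1}$ also gives $\|\mathbb Ez_L\|\le e^{-\varepsilon L/\tau_0}\|w^\circ\|$.

Next, $T\le(1+\varepsilon)^2\,2k^2L$, so $L(N_0+N_1)\ge(1-C\varepsilon)N$. It follows that $W/L\le(1+C\varepsilon)\sigma^2d/N$ and $\varepsilon L/\tau_0\ge c\varepsilon^3\min\{T,N/d\}$. The theorem now follows from

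$$\mathbb E\|\hat w-\theta\|^2\le a_L+k\|\mathbb Ez_L\|^2+(1+\varepsilon)\|w^\circ-\theta\|^2 .\qquad\square$$

### 5.3. Small Label Noise

**Corollary 1.** *Fix $k=k_0$ and an $\varepsilon$-regular pair, and let $w^*\sim\mathcal N(0,(R^2/d)I)$. Suppose $d\ge3$, $B\le1$, $T\ge3k_0^3$ and $nB\le d^2T$. Then, over all $(T,B)$-designs,*

$$R^2e^{-CN/d}\le\inf\mathbb E\|\hat w-w^*\|^2\le CR^2e^{-cN/d}+C\sigma^2(1+d/N).$$

*Proof.* The lower bound is (5). For the upper bound, apply Theorem 4 with $\theta=w^*$, using $\|e^\circ\|\le C\sigma$ and $N/d\le3T$. □

Scaling $r$ and $\sigma$ together preserves regularity, so we may let $\sigma\to0$. When $nB+dT=o(d^2)$, no design makes appreciable progress even in this limit.

**Remark.** *This obstruction is specific to gradient releases. Suppose $r=0$, $d\le n/4$, and any $d$ rows of $X$ are independent. Least squares on $S$ then returns $w^*$ unless $|S|<d$, which has probability at most $e^{-n/8}$. Return zero in that case. One PAC-private release of this estimator, with budget $B>0$, has error at most $(1+d/(2B))e^{-n/8}\|w^*\|^2$. The two approaches of [1], perturbing the output and perturbing gradients, can thus differ exponentially.*

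## 6. Logistic Regression

The gradient experiments of [1] use logistic loss. Its noise level is also informative.

**Theorem 5.** *Let $n\ge d\ge2$ and $\|\theta\|\ge1$. Draw independent examples with $x_i\sim\mathcal N(0,I)$, $y_i\in\{\pm1\}$ and $\Pr[y_i=1\mid x_i]=1/(1+e^{-\langle x_i,\theta\rangle})$. Use logistic loss with any $\ell_2$ penalty. For every even $T\ge2$, there is a non-adaptive $(T,0)$-design with*

$$\mathbb E\,\Big\|\hat w-\frac\theta{\|\theta\|}\Big\|\le C\Big(\sqrt{\frac dT}+\sqrt{\frac dn}\Big).$$

The design queries $\pm u$ for $T/2$ independent uniform unit vectors $u$. It averages the vectors $(\|Y^-\|^2-\|Y^+\|^2)u$ and normalizes the result. The proof is in Appendix E. We do not prove a matching lower bound for this loss.

## 7. Related Work

**Optimization under PAC Privacy.** The release we study and the goal of optimizing privatized utility come from [1]. Other work improves the calibration [6] or extends composition to a persistent secret [4].

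The closest subsequent work is PACZero [5]. It quantizes a directional derivative to one bit and learns at zero MI, either from steps on which all candidate subsets agree or from their majority vote. Its authors note that the pool lies outside the guarantee, and their evidence for utility is experimental. Our releases are not quantized and are never noiseless. We know of no earlier characterization of the optimal error of these releases jointly in $T$ and $B$.

**Data-Dependent Noise.** Nissim, Raskhodnikova and Smith [7] observed that an instance-specific noise magnitude can itself reveal the data. That observation underlies our algorithm. Our contribution is to measure this information for PAC-private gradients and to extract it at the optimal rate.

**Information Lower Bounds.** MI with a random half of a pool is closely related to conditional mutual information [8]. Attias et al. [9] prove that accurate convex learners need a large amount of it. Feldman, Lyu and Talwar [10] show that estimating a Gaussian mean to error $\alpha$ requires $\Omega(d^2/(n\alpha^2))$ excess memorization. That tradeoff has the same form as our budget term.

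These results concern algorithms that see only their own sample. They do not apply here, because calibration reads the whole pool. Theorem 1(ii) shows that the analogous tradeoff fails for calibrated gradients.

**Derivative-Free Optimization.** Two-point probes along sign vectors are due to Spall [11]. Shamir [12] showed that quadratics permit distant probes and have optimal derivative-free error $\Theta(d^2/T)$ from $T$ scalar values. Our probes use both ideas, and our zero-budget rate has the same order with $dT$ scalar values. In our problem, the observation noise scales with the unknown distance to the minimizer. This produces the optimal probe radius in (3) and the bound (5). The constant-then-decreasing step size is standard [14], as are the van Trees [13] and Hardy inequalities.

## 8. Conclusions

For Gaussian least squares, in the regime of Theorem 1, $T$ PAC-private gradients with budget $B$ are worth $2nB/d+\kappa_dT$ examples, up to the sampling error of the pool. Predetermined step sizes reach at most the first term. The second comes from the calibration, which the MI budget does not account for. A small budget should therefore not be read as a limit on what a gradient transcript reveals about the pool.

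Our algorithm's finite-sample constants are not tuned, and we have not tested it experimentally. Three questions remain open: the additive gap $3\sigma^2/n$, sharp bounds for logistic loss, and the optimal error under the posterior-aware calibration of [4] at positive budgets.

## Appendix A. Proof of Lemma 1

*Proof.* The conditions on $\gamma$ and $d/n$ hold eventually. For the others we use the main theorem of [15]: independent, centered, symmetric $m\times m$ matrices $Z_i$ satisfy

$$\Big(\mathbb E\Big\|\sum_iZ_i\Big\|^2\Big)^{1/2}\le C\sqrt{\log(2m)\Big\|\sum_i\mathbb EZ_i^2\Big\|}+C\log(2m)\Big(\mathbb E\max_i\|Z_i\|^2\Big)^{1/2}.$$

Put $z_i=(x_i,\zeta_i)$. Let $M_i$ be block diagonal, with blocks $z_iz_i^\top$ and $x_{ij}^2z_iz_i^\top$ for $j\le d$. The block means are $I$ and $I+2E_{jj}$, where $E_{jj}$ is the $j$-th diagonal matrix unit.

By sign symmetry, $\mathbb EM_i^2$ is diagonal, and its entries are at most $Cd$. Also $\|M_i\|\le(1+\|x_i\|_\infty^2)\|z_i\|^2$. Gaussian tail bounds and Cauchy–Schwarz give $(\mathbb E\max_i\|M_i\|^2)^{1/2}\le C(d+\log n)\log n$. Hence $\Delta=\|n^{-1}\sum_i(M_i-\mathbb EM_i)\|$ satisfies

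$$(\mathbb E\Delta^2)^{1/2}\le C\sqrt{\frac{d\log n}n}+C\,\frac{(d+\log n)\log^2n}n\to0 .$$

Suppose $\Delta\le1/2$. The first block gives $\|H-I\|\le\Delta$ and $\|w^*-\theta\|=\sigma\|H^{-1}X^\top\zeta/n\|\le2\Delta\sigma$. Its $j$-th column is the empirical mean of $x_{ij}z_i$. So the empirical covariance of $x_{ij}z_i$ is within $C\Delta$ of $I+E_{jj}$.

Coordinate $j$ of the gradient of example $i$ at $w$ is $\langle x_{ij}z_i,(w-\theta,-\sigma)\rangle$. Its empirical variance is therefore within a factor $1\pm C\Delta$ of $q_j(w-\theta)$. Finally, $\sqrt{q_j}$ is $\sqrt2$-Lipschitz and at least $\sigma$. Replacing $\theta$ by $w^*$ thus changes $q_j$ by a factor $1\pm C\Delta$. □

## Appendix B. Proof of Lemma 2

*Proof.* View $Q_j$ and $q_j$ as quadratic forms on $\mathbb R^{d+1}$ evaluated at $(e,1)$. By homogeneity and continuity, $|Q_j-q_j|\le\varepsilon q_j$ on all of $\mathbb R^{d+1}$. For a unit vector $v$ we have $q_j(v,0)\le2$, which gives $\|A_j-D_j\|\le2\varepsilon$.

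The bilinear form of $Q_j-q_j$ at $(z,z')$ is at most $\varepsilon\sqrt{q_j(z)q_j(z')}$ in absolute value. Taking $z=(e,1)$ and $z'=(v,0)$ gives

$$\|\nabla Q_j(e)-2D_je\|\le2\varepsilon\sqrt{2q_j(e)} .$$

At $e=0$ this is the bound on $m_j$. The last claim follows by the triangle inequality and squaring, using $\|D_je\|^2\le2q_j(e)$. □

## Appendix C. Proof of Lemma 4

*Proof.* Write $s=\|e\|^2$ and $q_j=q_j(e)$. The variance of a vector means the trace of its covariance.

**Mean.** Since $Q_j$ is quadratic, $Q_j(e+hu)-Q_j(e-hu)=2h\langle u,\nabla Q_j(e)\rangle$. Thus

$$\mathbb E[p\mid h,u]=\frac1{2(d+3)}\sum_j\langle u,\nabla Q_j(e)\rangle D_ju .\tag{8}$$

Averaging over $u$ gives $\mathbb E[p\mid h]=A^0e-\bar m$, where $A^0=\sum_jD_jA_j/(d+3)$. This does not depend on $h$, so the $k^2$ probes are uncorrelated. Lemma 2 and $\sum_jD_j^2=(d+3)I$ give $\|A^0-I\|\le4\varepsilon$. Since $\mathbb Eg^1=He$, we take $A=\alpha H+(1-\alpha)A^0$.

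**Variance from the direction.** We have $\|D_ju\|^2=d+3$. By Cauchy–Schwarz and Lemma 2, the expected squared norm of (8) is at most

$$\frac14\sum_j\|\nabla Q_j(e)\|^2\le(d+3)s+6\varepsilon d(\sigma^2+2s).\tag{9}$$

**Variance from the noise.** At zero budget, $Y_j^2$ has variance $2Q_j^2$. Given $h$ and $u$, the variance of $p$ is therefore

$$\frac1{8h^2(d+3)}\sum_j\big(Q_j(e+hu)^2+Q_j(e-hu)^2\big).$$

Our choice of $h$ gives $q_j(e\pm hu)=q_j+\hat q\pm2h\langle u,D_je\rangle$. By regularity, the average of this variance over $u$ is at most

$$(1+\varepsilon)^2\Big[\frac1{8\kappa_d}\sum_j\frac{(q_j+\hat q)^2}{\hat q}+s\Big].\tag{10}$$

Every $q_j$ lies in $[\sigma^2+s,\sigma^2+2s]$. So $\hat q$ lies between $(1-\varepsilon)(\sigma^2+s)$ and $(1+\varepsilon)(\sigma^2+2s)$ times a $\chi^2_{kd}/(kd)$ variable. The inverse of that variable has mean $kd/(kd-2)$. Hence

$$\mathbb E\hat q\le(1+\varepsilon)(\sigma^2+2s),\qquad\mathbb E[1/\hat q]\le\frac{1+C\varepsilon}{\sigma^2+s}.$$

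Using $(\sigma^2+2s)^2\le(\sigma^2+s)(\sigma^2+4s)$, we obtain

$$\mathbb E\frac{(q_j+\hat q)^2}{\hat q}\le4(1+C\varepsilon)(\sigma^2+4s).$$

Adding (9) and (10), the variance of $p$ is at most $(1+C\varepsilon)d(\sigma^2+Cs)/(2\kappa_d)$. The variance of $g^0$ is thus at most $(1+C\varepsilon)d(\sigma^2+Cs)/N_0$.

**Combination.** If $B>0$, then $2B/(Ld)\le2\varepsilon$, and the variance of $g^1$ is

$$\gamma\Big(1+\frac{Ld}{2B}\Big)\sum_jQ_j(e)\le(1+C\varepsilon)\frac{d(\sigma^2+2s)}{N_1}.$$

The estimates $g^0$ and $g^1$ are independent, and $\alpha^2/N_1+(1-\alpha)^2/N_0=1/(N_0+N_1)$. If $B=0$, then $g=g^0$. □

## Appendix D. Proof of Theorem 1

*Proof.* Lemma 1 gives $\Pr[G]\to1$. Given $X$, the residual $r$ is $\sigma$ times an orthogonal projection of $\zeta$, and $w^*-\theta\sim\mathcal N(0,\sigma^2H^{-1}/n)$. The vectors $\theta$, $r$ and $w^*-\theta$ are independent given $X$. Conditionally on any $(X,r)\in G$, we are therefore in the setting of Section 4, with $\Sigma=(R^2/d)I+\sigma^2H^{-1}/n$.

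**Parts (i) and (iii).** Put $\lambda=\sigma^2d/(nR^2)$, which tends to zero, and $K=(H+\lambda I)^{-1}H$. Given the pool, $\theta$ is Gaussian with mean $Kw^*$ and covariance $\sigma^2(H+\lambda I)^{-1}/n$, and it is independent of $\hat w$. Conditionally on $(X,r)\in G$, for small $\lambda$,

$$\begin{aligned}\mathbb E\|\hat w-\theta\|^2&=\frac{\sigma^2}n\operatorname{tr}(H+\lambda I)^{-1}+\mathbb E\|\hat w-Kw^*\|^2\\&\ge\frac{\sigma^2d}{n(1+\varepsilon+\lambda)}+(1-2\lambda)^2\,\mathbb E\|K^{-1}\hat w-w^*\|^2 .\end{aligned}$$

The vector $K^{-1}\hat w$ is the output of a design that knows $X$, and this design is linear if the original one is. Bound (4) and $1/R^2=o(N/(\sigma^2d))$ give (i). Theorem 2 gives (iii).

**Part (ii).** We first bound $\bar m$. Its $l$-th coordinate is

$$\frac1{n(d+3)}\sum_i(\|x_i\|^2+x_{il}^2)\,x_{il}r_i=\frac1{n(d+3)}\sum_iP_l(x_i)\,r_i,$$

where we subtracted $(d+5)\sum_ix_{il}r_i=0$ and set

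$$P_l(x)=x_l\sum_{j\ne l}(x_j^2-1)+2(x_l^3-3x_l).$$

Here $\mathbb EP_l(x)^2=2(d-1)+24$. Since $\mathbb E[rr^\top\mid X]\preceq\sigma^2I$,

$$\mathbb E\|\bar m\|^2\le\frac{\sigma^2}n\cdot\frac{d(2d+22)}{(d+3)^2}\le\frac{3\sigma^2}n .$$

Given $(X,r)$, the vector $e^\circ$ is fixed and $w^*-\theta$ is centered. Therefore

$$\mathbb E[\|w^\circ-\theta\|^2\mid G]\le\frac{\sigma^2d}{(1-\varepsilon)n}+(1+C\varepsilon)\frac{3\sigma^2}{n\Pr[G]} .$$

In particular, $\mathbb E[\|w^\circ\|^2\mid G]\le3R^2$ eventually. The hypotheses imply $T\to\infty$, so Theorem 4 applies. By the second and third hypotheses, its exponential term has conditional mean $o(\sigma^2d/N)$. This proves (ii). The argument uses only that $\theta$ is independent of $(X,\zeta)$ with $\mathbb E\|\theta\|^2\le R^2$, so it covers fixed $\theta$. □

## Appendix E. Proof of Theorem 5

*Proof.* Put $\psi(t)=\tanh(t/2)$, $v=\theta/\|\theta\|$ and $\hat\mu=n^{-1}\sum_iy_ix_i$. Then $\mathbb E[y\mid x]=\psi(\langle x,\theta\rangle)$. The per-example gradient is $(\psi(\langle x_i,w\rangle)-y_i)x_i/2$, plus a penalty term that does not affect variances.

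Let $p=(\|Y^-\|^2-\|Y^+\|^2)u$. Since $\psi$ is odd, the mean of $p$ given the pool and $u$ is $(\Gamma_1-\Gamma_2)u$, where

$$\Gamma_1=\frac1n\sum_i\psi(\langle x_i,u\rangle)y_i\|x_i\|^2,\qquad\Gamma_2=\Big\langle\frac1n\sum_i\psi(\langle x_i,u\rangle)x_i,\ \hat\mu\Big\rangle .$$

**Second moment.** We have $Q_j\le H_{jj}$, so the release noise contributes at most $4\sum_j\mathbb EH_{jj}^2\le12d$ to $\mathbb E\|p\|^2$. Both vectors in $\Gamma_2$ have norm at most $\|H\|^{1/2}$, so $\mathbb E\Gamma_2^2\le\mathbb E\|H\|_F^2\le3d$. Also $\mathrm{Var}[\Gamma_1\mid u]\le\mathbb E\|x\|^4/n\le3d$.

Gebelein's inequality states that functions of two jointly Gaussian variables with correlation $\rho$ have correlation at most $|\rho|$ in absolute value. Together with $\mathbb E|\|x\|^2-d|\le\sqrt{2d}$, it gives

$$|\mathbb E[\Gamma_1\mid u]|\le d\,|\langle u,v\rangle|+\sqrt{2d}.$$

As $\mathbb E\langle u,v\rangle^2=1/d$, we conclude that $\mathbb E\|p\|^2\le Cd$. The average $\bar p$ of $T/2$ probes is therefore within expected distance $C\sqrt{d/T}$ of $\mathbb E[p\mid\text{pool}]$.

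**Mean.** Define $F(x)=\mathbb E_u[\psi(\langle x,u\rangle)\langle x,u\rangle]$. It is an increasing function of $\|x\|$, and $0\le F(x)\le\|x\|^2/(2d)$. By rotation invariance,

$$\mathbb E[p\mid\text{pool}]=\frac1n\sum_iF(x_i)y_ix_i-\hat M\hat\mu,\qquad\hat M=\frac1n\sum_iF(x_i)\frac{x_ix_i^\top}{\|x_i\|^2}.$$

Let $\Phi(x)=\psi(\langle x,\theta\rangle)\langle x,v\rangle\ge0$. The three averages satisfy the following.

- The first has mean $\mathbb E[F\Phi]\,v$ and variance at most $\mathbb E\|x\|^6/(4d^2n)\le Cd/n$.
- The matrix $\hat M$ has mean $(\mathbb EF/d)I$ and expected squared Frobenius deviation at most $1/n$.
- The vector $\hat\mu$ has mean $(\mathbb E\Phi)v$, of norm at most one, and variance at most $d/n$.

By Cauchy–Schwarz and the triangle inequality,

$$\mathbb E\|\bar p-\beta v\|\le C\big(\sqrt{d/T}+\sqrt{d/n}\big),\qquad\beta=\mathbb E[F\Phi]-\frac{\mathbb EF\,\mathbb E\Phi}d .$$

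Both $F$ and $\mathbb E[\Phi\mid\|x\|]$ increase with $\|x\|$, so $\mathbb EF\,\mathbb E\Phi\le\mathbb E[F\Phi]$. Since $d\ge2$, this gives $\beta\ge\mathbb E[F\Phi]/2$.

By a union bound, $|\langle x,u\rangle|$ and $|\langle x,v\rangle|$ both exceed $1/2$ with probability at least $1/5$. As $\|\theta\|\ge1$, we get $\mathbb E[F\Phi]\ge\psi(1/2)^2/20$. Thus $\beta\ge c$. The theorem follows from $\|\bar p/\|\bar p\|-v\|\le2\|\bar p-\beta v\|/\beta$. □
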